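# Decidable Reasoning about Non-Regular Licenses by Eliminating Transitive Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic of digital rights of Pucella and Weissman takes the license language as a parameter, but its decision procedure covers only regular licenses. We show that decidability does not require regularity. We construct two license languages, each extending regular expressions by one artificial non-regular license. One is closed under intersection and finite-state transductions, the other under intersection and difference. For both, satisfiability is decidable. It stays decidable with arbitrarily nested quantifiers over future behavior, provided that licenses are issued from a finite catalog given in the input. The proof rests on an infinite connected graph of degree four whose first-order theory with transitive closure, of any arity and nesting depth, is decidable. The same construction shows that a Boolean stack adds expressive power to nondeterministic dynamic logic, and that transitive closure logic cannot order all finite connected locally ordered graphs. In contrast, if a license language is closed under transductions, then any non-regular license makes games between two clients undecidable.

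## 1 Introduction

A license tells a client which sequences of payments and uses are legitimate. Pucella and Weissman [2002] introduced a temporal logic, $\mathcal L^{lic}$, for reasoning about the permissions and obligations that licenses create. Its semantics makes sense for any language in which a license denotes a set of traces. They study satisfiability for regular expressions, and observe that some licenses are not regular. Their example may be canceled whenever the client has paid as often as she has rendered.

Can such a logic go beyond regular licenses and remain decidable? The example suggests that it cannot. Permission to cancel is a test for zero, so two copies of that license simulate a two-counter machine. The difficulty is general. A formula can issue many copies of a license, drive them independently, and observe them as often as it likes. If the permissions are not regular, each copy is an unbounded memory.

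In this paper we show that the answer is nevertheless yes. There are non-regular license languages, closed under all the operators of regular expressions and more, for which $\mathcal L^{lic}$ is decidable. Over any finite catalog of their licenses, so is its branching-time extension (Theorem 3.7).

The main step is to build an unbounded memory that cannot be used for counting. It is an infinite set $X$, generated from one point by two permutations, whose first-order theory with transitive closure is decidable (Theorem 3.4). Thus one can decide every property, expressed by nested reachability, of every nondeterministic program with finitely many variables over $X$. Two features of $X$ make this possible. First, every fixed sequence of moves has finite order. Second, a loop that offers a real choice of moves can, from almost every starting point, forget the value of one variable, whatever disequality tests it must pass on the way.

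The non-regular license that we obtain is artificial, and we give no complexity bound. Our aim is to determine what decidability itself demands of a license language.

In the next section we review the logic and define the license languages. Section 3 constructs $X$ and gives the decision procedures. Section 4 describes limits on these results, and two consequences for logics of programs and graphs. We discuss related work in Section 5. Proofs are in the appendix.

## 2 The logic

### 2.1 Syntax and semantics

We recall the definitions of Pucella and Weissman. There is an infinite set of actions, which includes the null action $\bot$. A license $\ell$ denotes a set $\mathcal L[\![\ell]\!]$ of finite traces over finitely many actions. A word is *viable* for $\ell$ if it is a prefix of $s\bot^\infty$ for some $s\in\mathcal L[\![\ell]\!]$.

At each time $t\in\mathbb N$, a *run* issues some named licenses and assigns one action to every name. A name is issued at most once. Before name $n$ is issued, only $\bot$ is permitted for it. Suppose that $n$ is issued with license $\ell$ at time $t_0\le t$, and let $h$ list the actions for $n$ at times $t_0,\dots,t-1$. Then action $c$ is *permitted* for $n$ at time $t$ if $hc$ is viable for $\ell$.

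The formulas of $\mathcal L^{lic}$ are
$$\varphi::= n:\ell\mid\alpha\mid P\alpha\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\Box\varphi\mid\varphi\,\mathcal U\,\varphi,\qquad \alpha::=(c,n)\mid(\bar c,n).$$
Here $n:\ell$ says that $\ell$ is issued now under the name $n$. The formula $(c,n)$ says that $c$ is done for $n$, and $P(c,n)$ says that it is permitted. With $\bar c$ in place of $c$, they say the same of some action other than $c$. The temporal operators are standard. A formula is *satisfiable* if it holds at some time in some run.

We also consider an extension $\mathcal L^{lic}_{\mathsf E}$, interpreted over the runs that issue licenses only from a finite *catalog* $\Lambda$. It has one more operator:

- $r,t\models\mathsf E\varphi$ if $r',t\models\varphi$ for some such run $r'$ that agrees with $r$ before time $t$.

For example, let $\psi$ say that the client does a permitted action for $n$ that is not a payment. Then
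$$n:\ell\Rightarrow\bigcirc\Box\,\mathsf E\big(\psi\ \mathcal U\ P(\mathsf{render},n)\big)$$
says that, whatever has happened, she can still obtain the work for free.

### 2.2 Two license languages

Let $F$ be the free group on $a,b$. A *graph* is a set $X$ with a transitive right action of $F$ and a base point $o$. The edges $x\to xa$ and $x\to xb$ make it connected, of degree four, and locally ordered. We write $d$ for distance, ignoring the direction of edges.

Treat $a,b,\mathsf{open},\mathsf{close}$ as four non-null actions. For a graph $X$, let $\star$ be the license with
$$\mathcal L[\![\star]\!]=\{w\in\{a,b\}^*: ow\ne o\}.$$
Intuitively, $ow$ is the state of the client's account, and she may stop in any state but $o$. In our graph, $a$ and $b$ will have finite order, so positive words lead from any point to any other. Distinct points then give distinct residuals of $\mathcal L[\![\star]\!]$. Since $X$ will be infinite, neither the traces of $\star$ nor its viable words form a regular language.

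- $\mathit{Lic}_T$ is built from single actions and $\star$ by union, concatenation, star, intersection, and images under nondeterministic finite transducers.
- $\mathit{Lic}_D$ is built from single actions and the license $\mathsf{open}\,\star\,\mathsf{close}$ by union, concatenation, star, intersection, and difference.

Transducers can rename, hide and insert actions. Difference expresses exceptions.

## 3 Satisfiability and transitive closure

We write FO+TC for first-order logic over $o,a,b$, extended by the reflexive transitive closure $R^*$ of definable relations $R$ on tuples. Parameters and arbitrary nesting are allowed. Relations are composed from left to right.

### 3.1 Towers and tame relations

We use two operations on graphs.

*Induction.* Let $D\le F$ have finite index, and let $\psi:D\to F$ be a surjective homomorphism. Put $Y=D\backslash F$, and choose coset representatives $t_y$ with $t_D=1$. The *section* of $g\in F$ at $y\in Y$ is $g|_y=\psi(t_y\,g\,t_{yg}^{-1})$. The graph $\mathrm{Ind}_\psi(X)$ is $Y\times X$, with base point $(D,o)$ and action
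$$(y,x)g=(yg,\ x\cdot g|_y).\tag{1}$$

*Patching.* The graph $X^+$ has two new points $*$ and $*'$. The generator $a$ swaps them. The generator $b$ fixes $*$, and the $b$-edge leaving $o$ is subdivided by $*'$. The base point is unchanged.

A *tower* is a sequence of graphs $X_0,X_1,\dots$ with
$$X_m=\mathrm{Ind}_{\psi_m}(X_{m+1})\quad(m\text{ even}),\qquad X_m=\mathrm{Ind}_{\psi_m}(X_{m+1})^+\quad(m\text{ odd}).$$
Every graph in a tower is infinite. For $n\le m$, the set $X_n$ consists of finitely many points together with $Y_{n,m}\times X_m$, where $Y_{n,m}=Y_n\times\dots\times Y_{m-1}$. We call the sets $\{y\}\times X_m$ *fibers*. Iterating (1) gives an action of $F$ on $Y_{n,m}$, and sections $g|_y$ for $y\in Y_{n,m}$.

**Lemma 3.1.** *From $\psi_n,\dots,\psi_{m-1}$ one can compute $C=C_{n,m}$ with the following properties. Every section of $g$ has length at most $C|g|$. If $y\in Y_{n,m}$, $x\in X_m$ and $d(o,x)>C|g|$, then (1) holds in $X_n$ and $d(o,(y,x))>|g|$. Moreover, for all $y,y'\in Y_{n,m}$ and $g'\in F$ there is a $g$ with $yg=y'$ and $g|_y=g'$.*

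Let $\mathcal B_n$ consist of the subsets of $X_n$ that differ in finitely many points from a finite union of fibers. It is an $F$-invariant Boolean algebra. A relation on $X_n$ is *tame* if it is a Boolean combination of atoms
$$xg=x'\quad(x,x'\text{ distinct variables},\ g\in F),\qquad x\in U\quad(U\in\mathcal B_n).$$
We also allow tuples to carry a control state from a finite set. By Lemma 3.1, a tame relation on $X_m$, placed on given fibers, is tame on $X_n$.

A *guard* is an equation $x_ig=x_j$ with $i\neq j$, or an equation $x_i=og$. A set of $r$-tuples is *thin* if there are finitely many guards such that each of its members satisfies one of them. A thin set placed on fibers remains thin, again by Lemma 3.1.

### 3.2 Constructing the tower

A *system* of dimension $r$ is a finite control diagram with edges labeled in $F^r$, together with a finite set $Z$ of guards. An edge from $q$ to $q'$ labeled $\bar g$ moves $(q,\bar x)$ to $(q',\bar x\bar g)$, provided that neither $\bar x$ nor $\bar x\bar g$ satisfies a guard. We identify a system on a given graph with its set of moves. It is *reversible* if every edge has a reverse edge with the inverse label.

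A system $T$ on $X_n$ has a *pullback* $T'$ on $X_m$, for each $m\ge n$. Its control states are the pairs $(q,\bar y)$ with $\bar y\in Y_{n,m}^r$. An edge of $T$ as above gives an edge from $(q,\bar y)$ to $(q',\bar y\bar g)$ labeled $(g_i|_{y_i})_i$. The guards of $T'$ are

- $x_i\cdot g|_y=x_j$, for every $y$ and every guard $x_ig=x_j$ of $T$, and
- $x_i=og$, for all $i$ and all $|g|\le C_{n,m}s$, where $s$ bounds the lengths of the words in $T$.

By Lemma 3.1, $T'\subseteq T$ and $T\setminus T'$ has thin domain. The description of $T'$ depends only on $T$ and $\psi_n,\dots,\psi_{m-1}$.

A *task* is a reversible system with one control state and labels $u^{\pm1},v^{\pm1}$, in which every coordinate $i$ is either *passive* ($u_i=v_i=1$) or *active* ($u_iv_i\ne v_iu_i$), and some coordinate is active. A task $T$ is *solved* if $T^*$ contains a tame relation whose range is thin and whose domain has thin complement. This is the sense in which a loop can forget a variable.

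We associate tasks with a reversible system as follows. In each component of its control diagram, fix a state $q$. The labels of the closed paths at $q$ form a subgroup of $F^r$. If all its projections to $F$ are cyclic, the component has no task. Otherwise, take labels $u',v'$ that do not commute, and put $u=[u',v']$ and $v=[u'^2,v']$. Each coordinate is then passive or active. Give the task enough guards that each of its moves can be carried out in the system along the corresponding closed path.

The next proposition says that two levels of a tower suffice to meet finitely many demands, whatever comes after them.

**Proposition 3.2.** *Given finitely many tasks and a finite set $\Omega\subseteq F\setminus\{1\}$, one can compute $\psi$ and $\psi'$ such that no element of $\Omega$ fixes a coset of the domain of $\psi$, and the following holds. In every tower with $\psi_m=\psi$ and $\psi_{m+1}=\psi'$, where $m$ is even, the elements of $\Omega$ have finite order on $X_m$ and the tasks are solved on $X_m$.*

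Meeting all demands in turn gives the tower that we use from now on. We put $X=X_0$.

**Proposition 3.3.** *There is a computable tower such that, for every $n$:*

*(a) every $g\in F$ has finite order on $X_n$, and its set of fixed points is in $\mathcal B_n$;*

*(b) every reversible system on $X_n$ has a pullback all of whose tasks are solved.*

*The orders, fixed sets, pullbacks and solutions can be computed.*

### 3.3 Eliminating transitive closure

Tame relations turn out to be closed under transitive closure. The proof is by induction on the number of values that a step passes from one tuple to the next. Part (a) disposes of loops that offer no choice, and part (b) lowers this number for all other loops.

**Theorem 3.4.** *Every FO+TC formula defines a tame relation on $X$, and a description of that relation can be computed. In particular, $X$ is an infinite connected graph whose FO+TC theory is decidable.*

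Tame relations cannot order a long sequence. This will let us replace infinite runs by cycles.

**Lemma 3.5.** *For every tame formula $\theta(\bar x,\bar x')$ there is a $k$ such that any tuples $p_1,\dots,p_k$ include $p_s,p_t$ with $s<t$ and $\theta(p_s,p_t)\Leftrightarrow\theta(p_t,p_s)$. This holds in every graph, however the sets in $\theta$ are interpreted.*

### 3.4 Deciding satisfiability

A *monitor* for a license is a nondeterministic automaton whose states are tuples over $X$ with finite control. Its transition relations are tame and total, and its accepting set is tame. We require that *every* computation on a word $w$ end in an accepting state if $w$ is a trace of the license, and that none do otherwise. A monitor can therefore certify both that an action is permitted and that it is not.

**Proposition 3.6.** *A monitor can be computed for every license of $\mathit{Lic}_T$ and of $\mathit{Lic}_D$.*

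**Theorem 3.7.** *For each of the non-regular license languages $\mathit{Lic}_T$ and $\mathit{Lic}_D$:*

*(a) it is decidable, given a formula of $\mathcal L^{lic}_{\mathsf E}$ and a finite catalog, whether the formula is satisfiable;*

*(b) satisfiability for $\mathcal L^{lic}$ is decidable, with runs free to issue any license of the language.*

## 4 Limits and further consequences

The two license languages cannot be merged. From any non-regular language, Boolean operations and transductions generate the whole arithmetical hierarchy [Zetzsche, Kuske, and Lohrey 2017]. With both difference and transductions, it would be undecidable even whether an action is permitted.

Nor can the quantifier $\mathsf E$ be strengthened to a quantifier over strategies. In the *two-client problem* we are given a formula $\varphi$ of $\mathcal L^{lic}$, finitely many named licenses issued at time $0$, and a division of the names between two clients. At each time, the first client chooses the actions for her names, and then the second for his. The question is whether the first client can ensure $\varphi$ at time $0$. For regular expressions this is a finite game with a temporal objective, and so it is decidable [Pnueli and Rosner 1989].

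**Theorem 4.1.** *If a license language is closed under transductions and has a license with a non-regular set of traces, then its two-client problem is undecidable.*

The graph $X$ also answers two questions about the logics from which $\mathcal L^{lic}$ descends.

**Corollary 4.2.**

*(a) Over a constant and two unary functions, first-order dynamic logic with a Boolean stack is strictly more expressive than the dynamic logic of nondeterministic regular programs. The separating formula cannot be expressed with regular programs even using rich tests and random assignments.*

*(b) No FO+TC formula defines a linear order on every finite graph in the sense of Section 2.2, although these graphs are connected and locally ordered.*

## 5 Related work

The trace semantics of licenses is due to Gunter, Weeks, and Wright [2001], and the logic to Pucella and Weissman [2002]. Other logics with a language parameter remain decidable for visibly pushdown languages [Löding, Lutz, and Serre 2007; Weinert and Zimmermann 2015; Gutsfeld, Müller-Olm, and Dielitz 2019]. There, all the languages in a formula share one pattern of calls and returns. Licenses evolve independently, which is closer to an asynchronous product. Wöhrle and Thomas [2007] show how readily such products lose decidability. On the grid, two nested unary transitive closures are enough.

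The closest general result on language classes is that of Zetzsche, Kuske, and Lohrey [2017]. They use the infinitely many residuals of a non-regular language as counter values. Theorem 4.1 adapts that idea to games. Theorem 3.7 shows that no such simulation works for every license if only temporal operators and path quantifiers are available.

Confining *deterministic* programs by periodicity is an old idea. It appears in the work of Cook and Rackoff [1980] on pebble automata, and of Stolboushkin and Taitslin [1983] on dynamic logic. Urzyczyn [1987] proved the deterministic version of Corollary 4.2(a). To our knowledge the nondeterministic version was open; see [Harel, Kozen, and Tiuryn 2000, Chapter 15]. Periodicity alone does not confine nondeterministic programs. Hofmann and Ramyaa [2013] show that they can order many Cayley graphs, including those of Cook and Rackoff. Etessami and Immerman [1995] show that transitive closure logic with a separate sort of numbers orders the reachable part of any locally ordered graph. By Corollary 4.2(b), the numbers cannot be dropped.

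Our construction borrows from group theory. Sections are the standard tool for self-similar groups. Olshanskii [1993] used small cancellation to make prescribed subgroups map onto a quotient, and Olshanskii and Osin [2008] built periodic groups from a sequence of large ones. The bounded lists in our monitors are representative families in the sense of Monien [1985].

## 6 Conclusion

We have shown that a compositional license language need not be regular for temporal reasoning about it to be decidable. For languages closed under transductions, regularity does become necessary once clients play against each other. The complexity of our procedures remains open. It would also be interesting to know whether a simply described license, such as a context-free one, can take the place of $\star$.

## A Proofs

### A.1 Free groups

Two nontrivial elements of a free group are *commensurable* if they have conjugate nonzero powers. A group is *large* if some subgroup of finite index maps onto $F$. Largeness passes to subgroups of finite index. We use three published results.

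- **(F1)** In a $C'(1/6)$ presentation, a nonempty reduced word that represents $1$ contains more than half of a cyclic shift of a relator or its inverse (Greendlinger's lemma [Lyndon and Schupp 1977, Chapter V]).
- **(F2)** A group with a finite $C'(1/6)$ presentation is hyperbolic, and acts properly and cocompactly on a CAT(0) cube complex [Wise 2004]. Unless it is virtually cyclic, it is therefore large and linear [Agol 2013, Corollary 1.2], and hence residually finite.
- **(F3)** Let $A\le F$ have finite index. If a homomorphism $A\to F$ sends each $w\ne1$ to an element commensurable with $w$ in $F$, then it is conjugation by an element of $F$. This is a special case of [Antolín, Minasyan, and Sisto 2016, Theorem 7.1], which extends [Minasyan and Osin 2010].

We also use some elementary facts. Roots in a free group are unique. Finitely generated free groups are residually finite and Hopfian. A non-cyclic subgroup meets infinitely many commensurability classes. Powers of two non-commensurable elements have common subwords of only bounded length, and so do the positive and the negative powers of one element.

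**Lemma A.1.**

*(a) Let $N$ be a finitely generated non-cyclic free group, and let $A_1,\dots,A_s$ be non-cyclic subgroups. Then $N$ has a finitely presented large quotient onto which every $A_k$ maps.*

*(b) Let $w_1,\dots,w_l\in F\setminus\{1\}$ be pairwise non-commensurable and not proper powers. For all sufficiently large $p_1,\dots,p_l$, the group $\langle a,b\mid w_1^{p_1},\dots,w_l^{p_l}\rangle$ is large and residually finite, and every $w_k$ is nontrivial in it.*

**Proof.** For (a), choose $u_1,\dots,u_{20}\in A_k$ for each $k$ and each basis letter $c$ of $N$, so that no two of all the chosen elements are commensurable. Passing to powers, assume that they all have the same cyclically reduced length $\lambda$. Impose the relators $c\,u_1^M\cdots u_{20}^M$. Each $A_k$ maps onto the quotient.

For large $M$, each cyclically reduced relator consists of twenty maximal periodic blocks of length $M\lambda+O(1)$, with bounded gaps or overlaps. A whole block occurs at only one position among the cyclic relators and their inverses. Indeed, any occurrence has a long overlap with some block. That block must be the same one, and maximality then fixes the position. So every piece has length at most $2M\lambda+O(1)$, and the presentation is $C'(1/6)$.

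In (b), take the $w_k$ cyclically reduced. The pieces have bounded length, so the presentation is $C'(1/6)$, and $w_k\neq1$ by (F1).

In both cases, half of any relator contains a seventh power. If $x$ and $y$ are cube-free positive words, the reduced form of $xy^{-1}$ contains none. By (F1), distinct factors of the Thue–Morse word are distinct in the quotient. There are more than $k$ factors of each length $k$, so the quotient has superlinear growth and is not virtually cyclic. Now apply (F2). ∎

### A.2 The tower

**Proof of Lemma 3.1.** First let $m=n+1$, and let $C\ge1$ bound the lengths of the sections of $a^{\pm1},b^{\pm1}$. If $d(o,x)>C|g|$, then no path of length at most $|g|$ from $(y,x)$ in the unpatched graph visits the base point. Such paths are unaffected by patching. For the last claim, take $g=t_y^{-1}h\,t_{y'}$ with $\psi_n(h)=g'$. The general case follows by induction, with $C_{n,m}=C_{n,n+1}C_{n+1,m}$. ∎

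**Proof of Proposition 3.2.** We describe the choices for one task. Each step is carried out for all the tasks at once. Let $H$ be the free group on the symbols $u,v$. Define $\phi_i:H\to F$ by $u\mapsto u_i$ and $v\mapsto v_i$. This map is injective for active $i$ and trivial for passive $i$.

*Step 1: avoiding the guards.* With a guard $x_i=og$, associate the orbit of $g$ under the action $g\mapsto g\phi_i(h)$ of $H$. With a guard $x_ig=x_j$, associate its orbit under $g\mapsto\phi_i(h)^{-1}g\phi_j(h)$. By uniqueness of roots, if a nonzero power of $h$ fixes $g$, then so does $h$. Each orbit is therefore a singleton or infinite. In the first case the truth of the guard is invariant under $H$. In the second we call the guard *moving*.

Choose a normal subgroup $N\le F$ of finite index, disjoint from $\Omega$, such that the orbit of each moving guard has more than $4|Z|$ elements modulo $N$. Put $\Pi=F/N$. Call $\bar y\in\Pi^r$ *bad* if it satisfies a moving guard, with $o$ read as $1$.

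Let $O$ be an orbit of $H$ on $\Pi^r$. The maps $\bar y\mapsto y_i$ and $\bar y\mapsto y_i^{-1}y_j$ are equivariant for the two actions above. So each takes all its values on $O$ equally often, and fewer than a quarter of the points of $O$ are bad. The Schreier graph of $H$ on $O$ has $2|O|$ edges. After the bad vertices are deleted, more than $|O|$ edges remain. Some remaining component thus has more edges than vertices. Choose a vertex $\bar y_O$ in it, and let $H_O\le H$ be the fundamental group of the component at $\bar y_O$. This group is finitely generated and non-cyclic.

The domain of $\psi$ will lie in $N$, so $X_m$ will map equivariantly onto $\Pi$ with $o\mapsto1$. A path that lies over the chosen component meets no moving guard. Hence:

(†) If $\bar x\in X_m^r$ lies over $\bar y_O$ and satisfies no guard, then the task can move from $\bar x$ to $\bar xh$ for every $h\in H_O$.

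*Step 2: choosing $\psi$.* For each $O$ and each active $i$, let $s\in F$ represent the $i$th coordinate of $\bar y_O$. Then $s\phi_i(H_O)s^{-1}$ is a non-cyclic subgroup of $N$. By Lemma A.1(a), all these subgroups map onto one large quotient $\Gamma$ of $N$. So do their conjugates in $N$. Take a finite-index subgroup of $\Gamma$ that maps onto $F$. Let $D\le N$ be its preimage, let $\psi:D\to F$ be the resulting surjection, and put $Y=D\backslash F$.

Fix $\bar z\in Y^r$ lying over some $\bar y_O$. Let $K$ be its stabilizer in $H_O$, which has finite index. The maps
$$\chi_j:K\to F,\qquad \chi_j(h)=\phi_j(h)|_{z_j},$$
are homomorphisms. If $j$ is passive, $\chi_j$ is trivial. If $j$ is active, $t_{z_j}\phi_j(K)t_{z_j}^{-1}$ has image of finite index in $\Gamma$, so $\chi_j(K)$ has finite index in $F$.

Choose $i$ so that $\chi_i(K)$ has maximal rank. Then $i$ is active. Let $J$ be the set of $j$ such that $\chi_j=g_j^{-1}\chi_i\,g_j$ for some $g_j\in F$. We claim that for each $j\notin J$ there is an $h_j\in K$ such that

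(‡) $\chi_i(h_j)\ne1$, and $\chi_j(h_j)$ is either trivial or not commensurable with $\chi_i(h_j)$.

Suppose not. Then $\ker\chi_j\le\ker\chi_i$, so $\chi_j(h)\mapsto\chi_i(h)$ is a surjection from $\chi_j(K)$ to $\chi_i(K)$. By maximality of the rank and the Hopf property, it is an isomorphism. It preserves commensurability classes, so it is a conjugation by (F3). This contradicts $j\notin J$.

*Step 3: choosing $\psi'$.* Let $\Omega'$ consist of the nontrivial elements among the following:

- the generator $a$;
- the elements $\chi_i(h_j)$ and $\chi_j(h_j)$, for all $\bar z$ and $j\notin J$;
- the sections $g^e|_y$, where $g\in\Omega$, $y\in Y$, and $e$ is the order of $g$ on $Y$.

Choose $w_1,\dots,w_l$ as in Lemma A.1(b) so that each element of $\Omega'$ is conjugate to a power of one of them. Choose distinct odd primes $p_k$ that exceed the absolute values of these exponents and are large enough for the lemma. In the resulting group, take a normal subgroup of finite index that contains no $w_k$ and maps onto $F$. Let $\psi'$ be the induced surjection from its preimage in $F$.

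Put $W=X_{m+1}=\mathrm{Ind}_{\psi'}(X_{m+2})^+$. Let $g\in\Omega'$ be conjugate to a power of $w_k$. Before patching, $g^e$ is the identity if $p_k$ divides $e$, and has no fixed point otherwise. So $g^e$ has finite support on $W$ exactly when $p_k$ divides $e$. In particular, the elements of $\Omega'$ have finite order on $W$. It follows that those of $\Omega$ have finite order on $X_m=Y\times W$. They fix no point of $Y$, because they lie outside the normal subgroup $N$.

Let $G$ be the group of permutations that $F$ induces on $W$. Before patching, $a$ has odd order, so a power of $a$ is the transposition of $*$ and $*'$. Call two points equivalent if they are equal or their transposition is in $G$. This is a $G$-invariant equivalence relation. The class of $*$ is preserved by $a$, which sends $*$ to $*'$, and by $b$, which fixes $*$. By transitivity it is all of $W$. So $G$ contains the group $\mathrm{Alt}$ of even permutations of $W$ with finite support.

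*Step 4: solving the task.* The group $\mathrm{Alt}$ is infinite and simple, and has trivial centralizer in $\mathrm{Sym}(W)$. Consequently, every finite-index subgroup of $G$ contains $\mathrm{Alt}$, and so does every nontrivial normal subgroup of such a subgroup.

Fix $\bar z$ as before. Let $G_j$ and $K_j$ be the image and the kernel of the action of $K$ on $W$ through $\chi_j$. Then $G_j\supseteq\mathrm{Alt}$ for active $j$.

We claim that $K_j$ has nontrivial image in $G_i$ for every $j\notin J$. If $\chi_j(h_j)=1$, then $h_j$ shows this. Otherwise $j$ is active. If the claim failed, there would be an induced surjection $G_j\to G_i$. The preimage of $\mathrm{Alt}$ would be a nontrivial normal subgroup of $G_j$, and would thus contain $\mathrm{Alt}$. Let $p$ be the prime attached to $\chi_j(h_j)$. The image of $h_j^{2p}$ in $G_j$ is in $\mathrm{Alt}$. But by (‡), a different odd prime is attached to $\chi_i(h_j)$, so the image of $h_j^{2p}$ in $G_i$ has infinite support. This contradiction proves the claim.

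The image of each $K_j$, $j\notin J$, is normal in $G_i$, so it contains $\mathrm{Alt}$. If two normal subgroups of $K$ have this property, then so does their intersection, because it contains their commutator subgroup and $\mathrm{Alt}$ is perfect. Hence, for every $\sigma\in\mathrm{Alt}$, some $h\in K$ acts as $g_j^{-1}\sigma g_j$ in each coordinate $j\in J$, and trivially in all other coordinates.

Fix distinct points $c_j\in W$ for $j\in J$. Suppose that $(\bar z,\bar w)\in X_m^r$ satisfies no guard, and that the points $w_jg_j^{-1}$, $j\in J$, are distinct. Some $\sigma\in\mathrm{Alt}$ sends them to the $c_j$. By (†), the task can replace $w_j$ by $c_jg_j$ for all $j\in J$, leaving the other coordinates unchanged.

Finally, for each $\bar y\in\Pi^r$, fix a word of $H$ that takes $\bar y$ to the chosen point $\bar y_O$ of its orbit. From a tuple over $\bar y$, follow that word and then make the replacement just described. Both operations are possible outside a thin set. The resulting partial map is tame. Its range is thin, since for each $\bar z$ one coordinate is constant. So the task is solved.

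All the choices can be found by search. The condition $C'(1/6)$ is decidable, as are rank, conjugacy and commensurability in free groups. A surjection from a finite-index subgroup of a finitely presented group onto $F$ is a finite object that can be checked. To determine whether $j\in J$, search for $g_j$ and $h_j$ in parallel. ∎

**Proof of Proposition 3.3.** Enumerate all pairs $(n,g)$ with $g\in F$, and all pairs $(n,T)$ with $T$ a description of a reversible system. Assign each pair its own even stage $m\ge n$. At each even stage $m$, obtain $\psi_m$ and $\psi_{m+1}$ from Proposition 3.2 with the following data.

- The set $\Omega$ always contains the nontrivial words of length at most $mC_{0,m}$.
- For a pair $(n,g)$, it also contains the nontrivial sections $g|_y$ and $g^e|_y$, where $y\in Y_{n,m}$ and $e$ is the order of $g$ on $Y_{n,m}$.
- For a pair $(n,T)$, the tasks are those of the pullback of $T$ to level $m$.

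These data depend only on earlier stages.

We must show that there is a tower with these maps. Put the one-point graph at level $M$, and let $X_n^{(M)}$, for $n\le M$, be the finite graphs given by the recursion. The *$s$-type* of a graph is the set of elements of $F$ of length at most $s$ that fix $o$. The $s$-type of a patched graph can be computed from that of the unpatched one, by following a word letter by letter. Hence the $s$-type at level $n$ can be computed from the $sC_{n,m}$-type at level $m$.

If $m$ is even and $M>m$, the $mC_{0,m}$-type of $X_m^{(M)}$ is $\{1\}$. So for $n\le m$, the $m$-type of $X_n^{(M)}$ is the same for all $M>m$. The stabilizers of $o$ therefore converge to a subgroup of $F$ with decidable membership. Let $X_n$ be its coset graph. Since each type at one level is determined by a type at the next, the $X_n$ satisfy the recursion.

Part (b) now holds by construction. For (a), consider the stage $m$ of $(n,g)$. A nontrivial section $g|_y$ fixes no point of $X_m$. By Lemma 3.1, outside a computable finite set, the fixed points of $g$ are those in the fibers with $yg=y$ and $g|_y=1$. Outside a computable finite set, $g^e$ acts on each fiber by an element of finite order. So a computable power of $g$ has support in a computable finite set, and $g$ has finite order. ∎

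### A.3 Transitive closure

**Proof of Theorem 3.4.** A *clause* is a conjunction of equations $xg=x'$, disequations $xg\ne x'$, and memberships $x\in U$. Every tame relation is a finite union of clauses.

The equations of a clause divide its variables into connected *components*. Choose a root in each component, and express the other variables in terms of it along a spanning tree. By Proposition 3.3(a), the remaining conditions inside the component amount to one membership $x\in U$ for the root.

This lets us eliminate existential quantifiers. If a component has a free variable, take that variable as root and substitute. Suppose that it has only quantified variables. If $U$ is finite, try each of its values. If $U$ is infinite, delete the component and the disequations involving it, since each of them excludes only one value of the root. So tame relations are effectively closed under first-order operations.

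It remains to treat transitive closure. Parameters can be carried as extra coordinates. Say that a relation between tuples has *width at most $r$* if it is a finite union of clauses, each with at most $r$ equations that join an input variable to an output variable. Only the empty relation has negative width.

Consider the composition of two clauses $C(\bar x,\bar y)$ and $C'(\bar y,\bar z)$. Call a component of $C\wedge C'$ a *through component* if it meets both $\bar x$ and $\bar z$. It contains a joining equation of $C$ and one of $C'$. After $\bar y$ is eliminated, one joining equation per through component suffices. Hence the width of a composition is at most that of either factor. Also, the identity on the $r$-tuples that satisfy a guard has width less than $r$. Therefore, *a tame relation on $r$-tuples with thin domain or thin range has width less than $r$.*

We prove by induction on $r$, for all $X_n$ at once, that $R^*$ is tame whenever $R$ has width at most $r$. The induction hypothesis gives the following principle.

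(∗) Suppose that $T_1\subseteq T^*$ and that $T_1^*$ is tame. Suppose also that $T\setminus T_1\subseteq L\subseteq T^*$ for some $L$ of width less than $r$. Then $T^*=T_1^*(LT_1^*)^*$ is tame.

*Step 1: reduction to $r$-tuples.* Let $R$ have width at most $r$, and let $C,C'$ be two of its clauses. If they have fewer than $r$ through components, their composition has width less than $r$.

Otherwise the $r$ through components use up all the joining equations of both clauses. Any other component that meets $\bar y$ then lies inside $\bar y$. Its root can be restricted to a fixed finite set without changing the composition: if $U$ is infinite, take a subset with more elements than there are disequations. Take the roots of the through components among $\bar y$. Then $\bar y$ is one of finitely many tame functions of these $r$ roots.

It follows that $R^2=L\cup VV'$, where $L$ has width less than $r$, and the tame relations $V$ and $V'$ lead to and from a set $Q\times X_n^r$ with $Q$ finite. We have
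$$R^*=(R^2)^*(\mathrm{id}\cup R),\qquad (VV')^*=\mathrm{id}\cup V(V'V)^*V'.$$
By (∗), it suffices to treat a tame relation $T$ on $Q\times X_n^r$. If $r=0$, this set is finite and we are done. Assume that $r\ge1$.

*Step 2: reduction to systems.* If a clause of $T$ has fewer than $r$ components meeting both sides, it has width less than $r$. By (∗), we may discard such clauses. Every other clause says that $x'_{\pi(i)}=x_ig_i$ for all $i$, where $\pi$ is a permutation, and imposes disequations and memberships on $\bar x$. By recording the accumulated permutation in the control state, we may assume that $\pi$ is the identity.

Choose $m$ such that each set in these memberships is, up to finitely many points, a union of fibers of level $m$. Form the pullback as in Section 3.2, with the disequations supplying the guards. Keep an edge from $(q,\bar y)$ only if its memberships hold almost everywhere on the fibers $\bar y$, and add guards for the finitely many exceptions. The resulting system on $X_m$ is contained in $T$, and the difference has thin domain. By (∗), it suffices to treat systems.

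*Step 3: reduction to reversible systems.* A path changes strongly connected component of the control diagram only boundedly often. So we may assume that every edge lies on a closed path. The label of that path has finite order, by Proposition 3.3(a). Repeat the path that many times and omit the first edge. This undoes the edge, and can be carried out from every tuple outside a thin set. Adding reverse edges and enough guards thus gives a reversible system $T_1\subseteq T^*$ such that $T\setminus T_1$ has thin domain. By (∗), it suffices to treat $T_1$.

*Step 4: reversible systems.* By Proposition 3.3(b) and (∗), we may pass to a pullback $T$ whose tasks are solved. We treat each component of its control diagram separately.

If the component has no task, all projections of its group of closed-path labels are cyclic. They act as finite groups. So the number of configurations reachable from any one configuration has a computable bound $k$, and $T^*=(\mathrm{id}\cup T)^k$ is tame.

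Otherwise, precede the solution of the task by a fixed path from each control state to the chosen state $q$. This gives a tame relation $S\subseteq T^*$ with thin range, defined outside a thin tame set $B$. Since $T$ is symmetric, $S^{-1}\subseteq T^*$. Therefore
$$T\ \subseteq\ SS^{-1}T\ \cup\ \mathrm{id}_B\,T\ \subseteq\ T^*.$$
The relation in the middle has width less than $r$. Its closure, which is $T^*$, is tame by induction.

Every step is effective. A sentence is reduced to a tame relation with no variables, that is, to a truth value. ∎

**Proof of Lemma 3.5.** By Ramsey's theorem, pass to a subsequence $p_1,\dots,p_4$ with two properties. The four tuples agree on each atom that involves only one side. Each joining atom has one truth value on all $(p_s,p_t)$ with $s<t$, and one on all $(p_s,p_t)$ with $s>t$.

If $x_ig=x'_j$ holds for $(p_2,p_3)$, then $p_{3,i}\,g=p_{4,j}=p_{1,i}\,g=p_{2,j}$, so it holds for $(p_3,p_2)$. The converse is symmetric. Hence $\theta(p_2,p_3)\Leftrightarrow\theta(p_3,p_2)$. ∎

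### A.4 Licenses

**Proof of Proposition 3.6.** *The language $\mathit{Lic}_T$.* Consider nondeterministic finite automata with $\epsilon$-moves and $k$ registers over $X$, all initially $o$. A transition may apply $a$ or $b$ to a register. It may instead *check* a register, which is allowed only if the value is not $o$, and resets the value to $o$. We require that all registers hold $o$ whenever a computation from the initial configuration reaches a final state.

One register suffices for $\star$. The usual constructions handle union, concatenation, star and transductions. The product construction, with disjoint registers, handles intersection. So every license has such an automaton.

Fix a path in its control diagram. Only the first check of each register depends on the starting values. The set of starting values from which the path can be executed is therefore empty or a *box*
$$\{\bar x: x_i\neq c_i\text{ for all }i\in I\}.$$

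Put $f(0)=1$ and $f(j)=1+jf(j-1)$. Every $S\subseteq X^k$ has a subset of size at most $f(k)$ that meets every box that $S$ meets. We say that this subset *represents* $S$. The proof is by induction on the number of coordinates that boxes may constrain. If $S$ is nonempty, keep some $\bar x\in S$. A box that misses $\bar x$ has $c_i=x_i$ for some $i\in I$. So it suffices to add, for each $i$, a subset representing $\{\bar x'\in S:x'_i\ne x_i\}$ for the boxes that do not constrain coordinate $i$.

A state of the monitor is a list of configurations, with at most $f(k)$ for each control state. It starts with the initial configuration. On action $c$, it moves to any list that represents, for each control state, the configurations reachable from the current list by reading $c$. It accepts if a listed configuration can reach a final state by $\epsilon$-moves. Both conditions are definable in FO+TC, so they are tame. Passing to representatives preserves the set of words that can still be accepted, so the monitor is correct.

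*The language $\mathit{Lic}_D$.* Obtain $\hat w$ from $w$ by marking each $\mathsf{close}$ that ends a factor in $\mathcal L[\![\mathsf{open}\star\mathsf{close}]\!]$. We claim that every license denotes $\{w:\hat w\in R\}$ for a computable regular language $R$. This is clear for the primitive licenses and the Boolean operations.

Let $\sigma$ remove the mark, if there is one, from the first letter outside $\{a,b\}$. Applied to a factor of $\hat w$, it gives the marking of that factor as a word on its own. So concatenation is handled by $\sigma^{-1}(R_1)\,\sigma^{-1}(R_2)$, and star by $(\sigma^{-1}(R))^*$. The monitor computes the marks with one register, and runs a deterministic automaton for $R$. ∎

**Proof of Theorem 3.7.** For each license $\ell$, take a monitor for $\ell\bot^*$. A word is viable for $\ell$ exactly when an accepting state is reachable from the state reached on that word. By Theorem 3.4, this is a tame condition. Let $A$ consist of $\bot$, the actions occurring in the input, and two further actions.

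(a) Actions that do not occur in the input are interchangeable, apart from $\bot$, so we need only consider actions in $A$. A *configuration* records, for each name in the formula, either that it is unissued, or its license in $\Lambda$ and a monitor state. A *letter* specifies the issues and actions at one time. Each letter gives a tame transition relation on configurations. The truth of an atomic formula is a tame condition on the current configuration and letter.

By induction on the nesting of $\mathsf E$, we compute a tame set of configurations at which $\mathsf E\varphi$ holds. Treat the maximal $\mathsf E$-subformulas of $\varphi$ as atoms, and translate $\varphi$ into a Büchi automaton [Vardi and Wolper 1994]. Its product with the configurations has a tame step relation $R$.

Suppose that a path visits accepting configurations infinitely often. Lemma 3.5, applied to $R^+=RR^*$ and these visits, shows that one of them lies on a cycle. So there is an accepting path from $p$ exactly when
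$$\exists p'\ \big(R^*(p,p')\wedge p'\text{ is accepting}\wedge R^+(p',p')\big).\tag{2}$$
This condition is tame. Finally, $\varphi$ is satisfiable exactly when a configuration satisfying $\mathsf E\varphi$ is reachable from the initial one. That is decidable by Theorem 3.4.

(b) Call a name *unconstrained* if it is issued before the time at which the formula is evaluated, or with a license that the formula does not mention. Starting from the later of the time of issue and the time of evaluation, let $c_0,c_1,\dots$ be its actions and $P_0,P_1,\dots$ its sets of permitted actions. The definition of viability gives two properties:

1. $P_{t+1}\neq\emptyset$ if and only if $c_t\in P_t$.
2. If $P_t=\{c_t\}$ for all large $t$, then $c_t=\bot$ for all large $t$.

We may assume that only actions in $A$ occur. At each time, replace $c_t$, if it is a non-null action foreign to the formula, by the first extra action. Replace all other such actions in $P_t$ by the second. This preserves 1, 2 and the truth of all atoms.

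Extend the product in (a) so that a name may be issued as unconstrained. Its sets $P_t\subseteq A$ are then supplied by the letters, and the Büchi automaton checks 1 and 2. If the formula is satisfiable, then (2) holds at the initial configuration.

Conversely, (2) gives an ultimately periodic accepting sequence of letters. For an unconstrained name, put $h_t=c_0\cdots c_{t-1}$ and take the set of traces
$$\{h_tc: t\ge0,\ c\in P_t\setminus\{c_t\}\}\ \cup\ \{h_t: c_s=\bot\in P_s\text{ for all }s\ge t\}.$$
This set is regular. It is denoted by a license that we may take syntactically different from those in the formula. For $c\neq c_t$, the word $h_tc$ is viable exactly when $c\in P_t$. If $c_t\notin P_t$, all later $P_s$ are empty, and $h_tc_t$ is not viable. If $c_t\in P_t$, then by 1, either some later $P_s$ contains an action other than $c_s$, or all later $P_s$ equal $\{c_s\}$. In both cases $h_tc_t$ is viable, using 2 in the second. So issuing these licenses gives a run that satisfies the formula at time $0$. ∎

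### A.5 Limits and consequences

**Proof of Theorem 4.1.** Let $L\subseteq\Sigma^*$ be a non-regular set of traces, renamed so that $\bot\notin\Sigma$. Let $\#$ be a new action. Some license denotes the words that lie in $\Sigma^*\cup L\#$ once $\bot$ is deleted. A name with this license stores a word over $\Sigma$, which can be extended or left alone. The formula $P(\#,n)$ tests whether that word is in $L$.

A *gauge* is a pair of such names. If it stores $p=(u,u')$, its *level* is
$$\delta(p)=\min\{|v|:uv\in L,\ u'v\notin L\}\in\mathbb N\cup\{\infty\}.$$
The finite levels are unbounded, since otherwise $L$ would have finitely many residuals. Appending a letter to both words lowers the level by at most one. If $0<\delta(p)<\infty$, some letter does lower it. The logic can test for level $0$.

Two levels can be compared by a *race*. In each round, the first client chooses a letter for $p$ and the second chooses one for $p'$. The first wins if $p$ reaches level $0$ before $p'$ does. She can win exactly when $\delta(p)<\delta(p')$. If ties count for her, she can win exactly when $\delta(p)$ is finite and $\delta(p)\le\delta(p')$.

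We simulate a deterministic two-counter machine that starts with both counters at zero. Each counter is a difference $\delta(p)-\delta(p')$, and each of the four gauges has a duplicate. The first client begins by writing one pair of her choice on all the gauges. She increments a counter by lowering $p'$, and decrements it by lowering $p$.

To lower a gauge, she appends a letter. The second client may demand a race against the duplicate, to verify that the level has dropped. If he does not, the same letter is appended to the duplicate. At a test for zero she announces the outcome, and he may demand a race between $p$ and $p'$ to verify it. A race ends the simulation. She wins if she wins a race or the machine halts.

This protocol has finite control, so a formula can describe it. Further names of the first client display the control state. One name of the second client displays his choices, which she is required to carry out.

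If the machine halts, she wins by starting at a sufficiently high level and playing honestly. Otherwise, she can reach a halting state only by making a claim that she cannot defend in a race, and he challenges the first such claim. So the halting problem reduces to the two-client problem. ∎

**Proof of Corollary 4.2.** (a) Every formula of regular dynamic logic translates into FO+TC, even with rich tests and random assignments. By Theorem 3.4 and Lemma 3.5, none defines $d(o,x)\le d(o,y)$ on $X$.

Now consider the following parameterless recursive procedure, with global variables $x,y$. If $x=o$, return. Otherwise fail if $y=o$. Otherwise choose $c\in\{a^{\pm1},b^{\pm1}\}$ and set $x:=xc$. Then, for each $c'\in\{a^{\pm1},b^{\pm1}\}$ in turn, set $y:=yc'$, call the procedure, and set $y:=yc'^{-1}$. Finally set $x:=xc^{-1}$ and return.

On $X$, the inverses of $a$ and $b$ are positive powers, so the procedure can be written with $o,a,b$. Its return addresses fit on a Boolean stack. If $d(o,x)\le d(o,y)$, it can terminate by always moving $x$ closer to $o$. Conversely, if it terminates, then $d(o,x)\le d(o,y)$. This follows by induction on the recursion depth, considering a $c'$ that moves $y$ closer to $o$. So its termination formula defines the relation.

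(b) Suppose that $\varphi$ defines a linear order on every finite graph. Let $\theta$ be the tame formula that Theorem 3.4 computes from $\varphi$. Each set in $\mathcal B_n$ is described by finitely many fibers and points $og$, so it can also be interpreted in $X_n^{(M)}$ for large $M$. We claim that $\varphi$ and $\theta$ agree on $X_0^{(M)}$ for all large $M$. Their equivalence on $X$ was derived from finitely many facts, of four kinds.

1. *Instances of Lemma 3.1.* Its proof applies to the finite graphs unchanged.
2. *Equalities and inequalities between named points, and lower bounds on the sizes of fibers.* These hold for large $M$, because the types converge and the sizes tend to infinity.
3. *Orders and fixed sets of particular words.* The proofs of Propositions 3.2 and 3.3 determine these outside a fixed finite set of points, using only Lemma 3.1 and finitely many $\psi_m$. On that finite set, 2 applies.
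4. *That the solution of a task is contained in its reachability relation.* Here $W$ is now finite. Statement (†) still holds, and Step 3 of Proposition 3.2 still gives all transpositions, so $G=\mathrm{Sym}(W)$. The index of $G_i$ is at most $[F:\chi_i(K)]$, so $G_i\supseteq\mathrm{Alt}(W)$ for large $M$. For each $j\notin J$, Step 4 gave an element of $K$ that acts trivially in coordinate $j$ and nontrivially in coordinate $i$. By 2 and 3, it still does. The rest of Step 4 uses only that $\mathrm{Alt}(W)$ is simple, perfect and $|J|$-transitive, with trivial centralizer. This is true once $W$ is large enough.

This proves the claim. So $\theta$ linearly orders arbitrarily large graphs, contradicting Lemma 3.5. ∎
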